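\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{rrule}{Reduction Rule}

\newcommand{\scites}{\ensuremath{\mathrm{sumCite}}}
\newcommand{\ucites}{\ensuremath{\mathrm{unionCite}}}
\newcommand{\fcites}{\ensuremath{\mathrm{fusionCite}}}
\newcommand{\HM}{\textsc{H-Index Manipulation}}
\newcommand{\HI}{\textsc{H-Index Improvement}}
\newcommand{\degi}{\deg^{\mathrm{in}}}
\newcommand{\dego}{\deg^{\mathrm{out}}}
\newcommand{\decprob}[3]{\begin{quote}#1\\
  \textbf{Input:} #2\\ \textbf{Question:} #3\end{quote}}

\title{H-Index Manipulation by Merging Articles:\\
Shorter Proofs and a Cubic Kernel for Unrestricted Merges}
\author{Claude}
\date{Autonomous unpublished manuscript}

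\begin{document}
\maketitle

\begin{abstract}
Merging articles in a publication profile can raise its H-index. For the
citation measure that they observed on Google Scholar, van Bevern,
Komusiewicz, Niedermeier, Sorge, and Walsh proved the following contrast.
Whether H-index~$h$ is achievable can be decided in linear time if the graph
of permitted merges has components of constant size, whereas even an increase
by one is NP-hard if all merges are permitted. For the case that all merges are
permitted, they also gave a linear-time problem kernel with $4h^4+6h^3+5h^2$
articles, for each of three citation measures. We give short, self-contained
proofs of these three results. The algorithm is theirs, in streamlined form.
The hardness follows from a direct encoding of \textsc{Dominating Set}. The
kernel follows from one degree rule, whose proof handles the three measures
together, and its size drops to $8h^3$ articles.
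\end{abstract}

\section{Introduction}

The H-index of an author is the largest~$h$ for which $h$ of the author's
articles have been cited at least $h$~times each~\cite{Hir05}. Google Scholar
lets authors declare several entries of their profile to be one article. Such a
merge pools citations and can therefore be used to inflate the index.

De Keijzer and Apt~\cite{KA13} studied the complexity of this manipulation when
citation counts simply add up. Van Bevern, Komusiewicz, Niedermeier, Sorge, and
Walsh~\cite{BKNSW16} introduced two finer citation measures, and a graph that
specifies which merges are permitted. The main result announced in their
abstract is a contrast between two extreme cases of this graph: small
components make manipulation easy (their Theorem~1), whereas on a clique it is
NP-hard to gain anything at all (their Theorem~6). Their longest proof
establishes a polynomial problem kernel for the clique case (their Theorem~7).
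We prove these three theorems at full strength, using no result
of~\cite{BKNSW16}. The simplifications are as follows.
\begin{enumerate}
\item For the algorithm, we pack sets instead of partitioning the profile. This
  is only a streamlining; the idea is unchanged.
\item For the hardness, we let the target H-index equal the total number of
  citing articles. A merged article then counts if and only if \emph{all} of
  them cite it, and correctness follows from the pigeonhole principle.
\item For the kernel, we follow the $h^2$ \emph{citations} that certify a
  solution instead of analyzing its merged articles. These citations involve at
  most $2h^2$ articles. All other articles can be rearranged freely, even under
  the measure for which merges may destroy citations.
\end{enumerate}

\paragraph{Related work}
Later work in these models concerns other indices~\cite{PE16,Yan26} and the
undoing of merges~\cite{BKM16}. We know of no other proofs of the three
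theorems, so we compare with those of~\cite{BKNSW16}. Besides the dynamic
program, we retain three ideas from there: articles that are one citation short
of the target and use up one partner each; the deletion of citations made by an
article of large outdegree; and the observation that $h^2$ disjoint citations
yield H-index~$h$, which our Lemma~\ref{lem:large} extends.

Bounding the degrees and then deciding all large instances is the classical
kernelization scheme of Buss~\cite{BG93}; see Bumpus et al.~\cite{BDE26} for a
recent general treatment. The variant that deletes edges at high-degree
vertices and repairs a solution with an unused neighbor is standard for packing
problems. See, for example, the star-packing kernel of Dell and
Marx~\cite[Proposition~6.1]{DM18} and the one-pass kernels of Fafianie and
Kratsch~\cite{FK14}. Our point is that this scheme applies directly to all
three citation measures.

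\subsection{The models}

All models are those of~\cite{BKNSW16}. In the \emph{citation graph}
$D=(V,A)$, an arc $(u,v)$ means that article~$u$ cites article~$v$. We call $u$
its \emph{tail}, $v$ its \emph{head}, and both its \emph{ends}. The author's
profile is a set $W\subseteq V$, and merging produces a partition $\mathcal P$
of~$W$. The partition \emph{complies} with an undirected \emph{compatibility
graph} $G=(V,E)$ if each of its parts is a clique in~$G$. If $G$ is itself a
clique, then merges are unrestricted.

An article cites a set if it cites one of its members. The citations of a part
$P\in\mathcal P$ are counted by one of three measures~$\mu$:
\begin{itemize}
\item $\scites(P)$ is the number of arcs with head in~$P$.
\item $\ucites(P)$ is the number of articles that cite~$P$. This is the measure
  that van Bevern et al.\ observed on Google Scholar.
\item $\fcites(P)$ is the number of parts other than~$P$ that contain an
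  article citing~$P$. Here, each article of $V\setminus W$ counts as a part of
  its own.
\end{itemize}
The \emph{H-index} of $\mathcal P$ is the largest~$h$ such that $\mu(P)\ge h$
holds for at least $h$ parts $P\in\mathcal P$. We consider two problems.

\decprob{\HM$(\mu)$}
{$D$, $G$, and $W$ as above, and an integer $h\ge 0$.}
{Does some partition of~$W$ complying with~$G$ reach H-index at least~$h$
under~$\mu$?}

\decprob{\HI$(\mu)$}
{$D$, $G$, and $W$ as above.}
{Does some partition of~$W$ complying with~$G$ exceed, under~$\mu$, the H-index
of the unmerged profile?}

\noindent We write $n:=|V|$ and $m:=|A|+|E|$.

\subsection{Our results}

Table~\ref{tab:res} compares our proofs with the original ones.
Theorems~\ref{thm:comp} and~\ref{thm:hard} assert exactly what Theorems~1 and~6
of~\cite{BKNSW16} assert. Theorem~\ref{thm:kernel} implies Theorem~7
of~\cite{BKNSW16}, because $8h^3\le 4h^4+6h^3+5h^2$ for all integers $h\ge0$.
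We do not treat Theorems~2--5 of that paper.

\begin{table}[t]
\centering\small
\caption{The three results and the ingredients of their proofs.}
\label{tab:res}
\medskip
\begin{tabular}{@{}p{5cm}p{5.6cm}p{4.8cm}@{}}
\toprule
Result & Proof in~\cite{BKNSW16} & Proof here\\
\midrule
$O(3^c(n+m))$ time if the components of~$G$ have size at most~$c$
(\scites, \ucites)
& Exchange argument for the components; two tables
& Same idea with one table (Theorem~\ref{thm:comp})\\
\midrule
Improvement is NP-hard even if $G$ is a clique (\ucites, \fcites)
& From \textsc{Independent Set}; separate arguments that at least one and at
  most one part contains a vertex cover, then a count
& From \textsc{Dominating Set}; one pigeonhole argument
  (Theorem~\ref{thm:hard})\\
\midrule
Linear-time kernel if $G$ is a clique (all three measures)
& Matching and vertex cover; three rules; four lemmas, two of them split by
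  measure; $4h^4+6h^3+5h^2$ articles
& One rule and removal of isolated articles; two lemmas; $8h^3$ articles
  (Theorem~\ref{thm:kernel})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}

A \emph{problem kernel} for the parameter~$h$ is an equivalent instance,
computed in polynomial time, whose size is bounded in terms of~$h$. A reduction
rule is \emph{correct} if it never changes the answer. To \emph{accept} means
to output the yes-instance with no articles and $h=0$.

Instances with $h=0$ are yes-instances, so we assume $h\ge1$. Arcs with head
outside~$W$ never count; we discard them in linear time, so that \emph{every
head lies in~$W$}. We also assume that $D$ has no loops.\footnote{Nothing is
lost by this. Under \fcites, loops never count and can be discarded. For the
other two measures, our proofs do not need their absence.} The only external
result that we use is the NP-hardness of \textsc{Dominating Set}.

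\section{Compatibility graphs with components of bounded size}

We begin with the tractable side of the contrast, using the dynamic program
of~\cite{BKNSW16} in packing form.

\begin{theorem}\label{thm:comp}
Let $\mu\in\{\scites,\ucites\}$. If every connected component of~$G$ has at
most $c$ vertices, then \HM$(\mu)$ can be solved in $O(3^c\cdot(n+m))$ time.
\end{theorem}

\begin{proof}
Call $P\subseteq W$ \emph{good} if it is a clique in~$G$ and $\mu(P)\ge h$. For
our two measures, this depends on~$P$ alone. Since unused articles may remain
singletons, the question is whether there are $h$ disjoint good sets. The
maximum number $T[S]$ of disjoint good subsets of~$S$ satisfies
\[
  T[S]=\max\bigl(\{0\}\cup\{1+T[S\setminus P] : P\subseteq S
  \text{ is good}\}\bigr).
\]
Good sets are nonempty, and each lies within one component~$C$ of $G[W]$. So we
evaluate the recurrence on the subsets of each~$C$, in order of size, and test
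whether $\sum_C T[C]\ge h$.

There are $3^{|C|}$ pairs $P\subseteq S\subseteq C$. Each takes $O(|C|+m_C)$
time, where $m_C$ counts the edges within~$C$ and the arcs with head in~$C$.
Summing over~$C$ gives the bound.
\end{proof}

\section{Increasing the H-index by one}

For the hard side of the contrast, we reduce from the following NP-hard
problem~\cite[Problem~GT2]{GJ79}. By $N[v]$ we denote the set consisting of a
vertex~$v$ and its neighbors.

\decprob{\textsc{Dominating Set}}
{An undirected graph on a set~$U$ of $q$ vertices, and an integer $\ell$ with
$1\le\ell\le q$.}
{Is there a set $S\subseteq U$ with $|S|\le\ell$ and
$\bigcup_{v\in S}N[v]=U$?}

\begin{theorem}\label{thm:hard}
Let $\mu\in\{\ucites,\fcites\}$. Then \HI$(\mu)$ is NP-hard, even on instances
in which $G$ is a clique.
\end{theorem}

\begin{proof}
The citing articles are the $q$ vertices in~$U$ and one further article~$z$.
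They lie outside the profile~$W$, which consists of
\begin{itemize}
\item $q$ \emph{large} articles, each cited by exactly the members of~$U$, and
\item $q+\ell$ \emph{small} articles: for each $v\in U$, an article $a_v$ cited
  by exactly the members of $N[v]\cup\{z\}$, and $\ell$ articles cited only
  by~$z$.
\end{itemize}
Let $G$ be a clique. The construction takes polynomial time, and the two
measures agree because no article of~$W$ cites anything.

The unmerged profile has H-index~$q$: the $q$ large articles have $q$
citations, and only the $q$ articles~$a_v$ can have more. Hence, a partition is
an improvement if and only if it has $q+1$ parts that are \emph{full}, that is,
cited by all of $U\cup\{z\}$.

Given a dominating set~$S$ with $|S|\le\ell$, the part $\{a_v:v\in S\}$ is
full. At least $q$ small articles remain. Merging one of them into each large
article gives $q$ further full parts.

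Conversely, among $q+1$ full parts there is one, $P$, without a large article.
Each of the other $q$ is cited by~$z$ and thus contains a small article, so
$|P|\le\ell$. Since all of~$U$ cites~$P$, the set $\{v:a_v\in P\}$ is a
dominating set of size at most~$\ell$.
\end{proof}

\section{Achieving a prescribed H-index}

Throughout this section, $G$ is a clique and $\mu$ is any of the three
measures. We first describe solutions by the citations that they need.

A \emph{witness} for a part $P\in\mathcal P$ is a set of $h$ arcs with heads
in~$P$. For \ucites, we also require that the tails be distinct; for \fcites,
that they lie in $h$ distinct parts other than~$P$. By the definitions of the
measures, $\mu(P)\ge h$ if and only if $P$ has a witness. Thus, we have a
yes-instance if and only if there is a \emph{solution}: a partition of~$W$
together with one witness for each of $h$ of its parts. Since the conditions on
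a witness mention only the ends of its arcs, we obtain the following.

\begin{observation}\label{obs:free}
Let $X$ be the set of ends of the $h^2$ witness arcs of a solution. Then
$|X|\le 2h^2$, and all witnesses remain valid if an article outside~$X$ is
moved to another part, made a singleton, or deleted.
\end{observation}

In particular, deleting articles that are isolated in~$D$ does not change the
answer. The observation also shows that an article of high degree always has a
spare neighbor.

\begin{rrule}\label{rule:degree}
If $(u,v)$ is an arc with $\dego_D(u)>2h^2$ or $\degi_D(v)>2h^2$, then
delete~$(u,v)$.
\end{rrule}

\begin{lemma}\label{lem:rule}
If $G$ is a clique, then Reduction Rule~\ref{rule:degree} is correct. It can be
applied exhaustively in $O(n+m)$ time.
\end{lemma}

\begin{proof}
A solution after the deletion is also one before it. Conversely, take a
solution before the deletion, with $X$ as in Observation~\ref{obs:free}. There
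is nothing to show unless $(u,v)$ lies in one of its witnesses, necessarily
that of the part~$P$ containing~$v$.
\begin{itemize}
\item If $\dego_D(u)>2h^2$, then $u$ cites some $v'\in W\setminus X$. Move $v'$
  into~$P$ and replace $(u,v)$ by $(u,v')$ in the witness. The tails are
  unchanged.
\item If $\degi_D(v)>2h^2$, then some $u'\notin X$ cites~$v$. Make $u'$ a
  singleton and replace $(u,v)$ by $(u',v)$. The part of the new tail differs
  from~$P$ and contains no other tail.
\end{itemize}
In either case, the new arc was not used before, and only an article
outside~$X$ has moved. We thus obtain a solution that avoids $(u,v)$.

For the running time, scan the arcs once while maintaining degree counters.
Degrees only decrease, so the rule never becomes applicable to an arc that was
kept.
\end{proof}

It remains to show that large reduced instances can be accepted. To this end,
we find an $h\times h$ array of arcs whose rows or whose columns are witnesses.

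\begin{lemma}\label{lem:large}
Suppose that $G$ is a clique, that $D$ has no isolated articles, and that all
indegrees and outdegrees are at most $2h^2$. If $|V|\ge 8h^3$, then there is a
solution.
\end{lemma}

\begin{proof}
Take an inclusion-minimal set $F$ of arcs that touches every article. Then
$|F|\ge4h^3$, and by minimality each arc of~$F$ has a \emph{private} end, one
that no other arc of~$F$ touches. Hence, $F$ contains $2h^3$ arcs with private
tails or $2h^3$ arcs with private heads. List these arcs sorted by their other
end. Two listed arcs can meet only in that end, and the arcs that share it form
a run of length at most $2h^2$.

Going along the list, alternately take a \emph{row} of $h$ arcs and skip $2h^2$
arcs, until there are $h$ rows. This consumes $h^2+(h-1)\cdot2h^2\le 2h^3$
arcs. In the resulting array, arcs from different rows have no common end, and
no tail is a head.

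If the tails are private, merge the heads of each row. Otherwise, merge the
heads of each column. Leave all other articles as singletons. Either way, we
obtain $h$ disjoint parts, each cited by $h$ distinct unmerged articles outside
these parts. So the rows, or the columns, are witnesses.
\end{proof}

\begin{theorem}\label{thm:kernel}
Let $\mu\in\{\scites,\ucites,\fcites\}$. If $G$ is a clique, then \HM$(\mu)$
has a problem kernel with at most $8h^3$ articles, which can be computed in
$O(n+m)$ time.
\end{theorem}

\begin{proof}
Apply Reduction Rule~\ref{rule:degree} exhaustively and delete the articles
that are then isolated in~$D$. By Lemma~\ref{lem:rule} and
Observation~\ref{obs:free}, this takes $O(n+m)$ time and preserves the answer.
If at least $8h^3$ articles remain, then accept, as Lemma~\ref{lem:large}
permits. Otherwise, output the remaining instance.
\end{proof}

As in~\cite{BKNSW16}, exhaustive search on the kernel now solves the problem in
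linear time when $G$ is a clique and $h$ is constant.

\section{Outlook}

The cubic bound is tight for our kernelization up to a constant factor.
Consider a profile of $h-1$ articles, each cited by its own $2h^2$ articles
outside the profile. This is a no-instance with $(h-1)(2h^2+1)$ articles, and
the kernelization leaves it unchanged. A solution, on the other hand, involves
at most $2h^2$ articles. We leave open whether further rules yield, for
unrestricted merges and all three measures, a linear-time kernel with $O(h^2)$
articles.

\begin{thebibliography}{99}

\bibitem{BKM16}
R.~van Bevern, C.~Komusiewicz, H.~Molter, R.~Niedermeier, M.~Sorge, and
T.~Walsh. h-Index manipulation by undoing merges. arXiv:1604.04827, 2016.

\bibitem{BKNSW16}
R.~van Bevern, C.~Komusiewicz, R.~Niedermeier, M.~Sorge, and T.~Walsh.
H-index manipulation by merging articles: Models, theory, and experiments.
\emph{Artificial Intelligence}, 240:19--35, 2016. arXiv:1412.5498.

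\bibitem{BDE26}
B.~M. Bumpus, R.~Downey, T.~Eagling-Vose, J.~Enright, M.~R. Fellows,
D.~C. Kutner, L.~Larios-Jones, B.~Martin, F.~Rosamond, and E.~Yates.
$O(n)+f(k)$: Truly linear FPT. arXiv:2606.02492, 2026.

\bibitem{BG93}
J.~F. Buss and J.~Goldsmith. Nondeterminism within P.
\emph{SIAM Journal on Computing}, 22(3):560--572, 1993.

\bibitem{DM18}
H.~Dell and D.~Marx. Kernelization of packing problems.
arXiv:1812.03155, 2018.

\bibitem{FK14}
S.~Fafianie and S.~Kratsch. Streaming kernelization. arXiv:1405.1356, 2014.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability: A Guide to
the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{Hir05}
J.~E. Hirsch. An index to quantify an individual's scientific research output.
\emph{Proceedings of the National Academy of Sciences},
102(46):16569--16572, 2005.

\bibitem{KA13}
B.~de Keijzer and K.~R. Apt. The H-index can be easily manipulated.
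\emph{Bulletin of the EATCS}, 110:79--85, 2013.

\bibitem{PE16}
C.~Pavlou and E.~Elkind. Manipulating citation indices in a social context.
In \emph{Proceedings of AAMAS}, 2016.

\bibitem{Yan26}
Y.~Yang. How hard is it to impact the impact of your paper?
arXiv:2607.22737, 2026. Preliminary version in \emph{Proceedings of IJCAI},
2024.

\end{thebibliography}
\end{document}
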